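# The Stability Cost of Strongly Convex Subproblems for Ky Fan Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The resolvent of a monotone Ky Fan inequality is nonexpansive, and it can reduce the residual to $\epsilon$ times the initial distance from the solution set. We ask how large the Lipschitz constant with respect to the starting point must be when this accuracy is reached by a span method, that is, by combining linearly the solutions of finitely many strongly convex proximal subproblems. Their number is not limited. For monotone Lipschitz variational inequalities the constant can be arbitrarily close to one. For unconstrained monotone bifunctions with jointly 1-Lipschitz partial gradient, we prove that its optimal worst-case value is $\exp((\pi/2+o(1))/\epsilon)$. Under a four-point Lipschitz condition with constant one, it lies between this value and $\exp(2/\epsilon)$, even if subgradient steps are allowed. Under Lipschitz-type continuity alone it is infinite. These lower bounds use infinite-dimensional Hilbert spaces. We also find the exact worst-case Lipschitz constants of Anh's viscosity iteration under the four-point condition.

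**Keywords** Ky Fan inequality · Nonexpansive mapping · Lipschitz-type continuous · Extragradient method · Stability

## 1 Introduction

The Ky Fan inequality [1, 2] is a common format for variational inequalities, saddle point problems and Nash equilibria. In the monotone case its resolvent is nonexpansive [3], so it fits directly into fixed point schemes such as that of Takahashi and Takahashi [4]. Each evaluation of the resolvent is, however, another Ky Fan inequality. Extragradient methods [5, 6] use strongly convex programs instead, and Anh [7] built a viscosity iteration from two such programs per step. His convergence proof contains an estimate which would make these two programs nonexpansive as well. This suggests a question: how much of the stability of the resolvent can strongly convex subproblems retain, if we may solve as many of them as we like?

The closest results concern particular algorithms. Gorbunov et al. [8] showed that an extragradient step for an equation can be expansive. Attia and Koren [9] proved exponential sensitivity to the starting point for Nesterov's method, and Vansover-Hager et al. [10] did so for mirror descent. For smooth convex-concave problems, Zhang et al. [11] gave an exponential upper bound for the extragradient method and showed that many short gradient steps keep the sensitivity bounded. Thus, for such problems, stability can be bought with more computation. Fixed point properties of proximal mappings of bifunctions are discussed by Muu and Le [12].

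We show that, for Ky Fan inequalities and span methods in Hilbert space, no amount of computation buys stability. The worst-case Lipschitz constant is exponential in $1/\epsilon$. For smooth unconstrained bifunctions and methods using only proximal subproblems, we determine the exponent exactly. Its constant is $\pi/2$, whereas the natural anchored iteration gives the bound $2$. To attain $\pi/2$ we construct a nonlinear analogue of the arctangent of a monotone operator. To our knowledge, no exponential lower bound independent of the number of subproblems was known.

Section 2 sets up the model and collects the tools. Section 3 contains the main theorem and its proof. Section 4 applies the construction to the iteration of [7].

## 2 Preliminaries

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $\mathcal H$. By a *problem* we mean a continuous $f:C\times C\to\mathbb R$ such that $f(x,x)=0$, each $f(x,\cdot)$ is convex, $f(x,y)+f(y,x)\le0$, and
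$$\mathrm{Sol}(f,C)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}$$
is nonempty. The *residual* is
$$r_f(x)=\inf\{r\ge0: f(x,y)\ge-r\|y-x\|\ \ \forall y\in C\}.$$
If $C=\mathcal H$ and $G(x,y)=\nabla_yf(x,y)$ exists, then $r_f(x)=\|G(x,x)\|$. A mapping $T:C\to C$ is *$\epsilon$-accurate* iff
$$r_f(T(x))\le\epsilon\,\mathrm{dist}(x,\mathrm{Sol}(f,C)),\quad\forall x\in C.$$

We consider four classes of problems, over all Hilbert spaces, with Lipschitz constants normalized to one.

- $\mathcal M$ consists of the problems that are Lipschitz-type continuous in the sense of Mastroeni [13], as assumed in [7]:
$$f(x,y)+f(y,z)\ge f(x,z)-\tfrac12\|x-y\|^2-\tfrac12\|y-z\|^2.$$
- $\mathcal N$ consists of those satisfying the four-point condition of Antipin [14]:
$$|f(x,u)-f(x,v)-f(y,u)+f(y,v)|\le\|x-y\|\,\|u-v\|.\tag{1}$$
- $\mathcal S$ consists of those with $C=\mathcal H$ and
$$\|G(x,y)-G(x',y')\|\le\max\{\|x-x'\|,\|y-y'\|\}.$$
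- $\mathcal V$ consists of the mixed variational inequalities $f(x,y)=\langle F(x),y-x\rangle+\varphi(y)-\varphi(x)$, with $F$ monotone and 1-Lipschitz and $\varphi$ convex and continuous.

Clearly $\mathcal V\cup\mathcal S\subset\mathcal N\subset\mathcal M$.

For $\lambda>0$, the *resolvent* $J_\lambda(w)$ is the unique $p\in C$ such that $\lambda f(p,y)\ge\langle w-p,y-p\rangle$ for all $y\in C$. It is defined on $\mathcal H$, is firmly nonexpansive, and has fixed point set $\mathrm{Sol}(f,C)$; see [2, 3]. In particular, $J_{1/\epsilon}$ is nonexpansive and $\epsilon$-accurate.

Extragradient methods replace it by the subproblem
$$\mathrm{prox}_\lambda(z,w)=\operatorname{argmin}\{\lambda f(z,y)+\tfrac12\|y-w\|^2:y\in C\}.$$
The solution $u$ is characterized by
$$\lambda\big(f(z,y)-f(z,u)\big)\ge\langle w-u,y-u\rangle,\quad\forall y\in C.\tag{2}$$
Adding two instances of (2) gives, for $f\in\mathcal N$,
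$$\|\mathrm{prox}_\lambda(z,w)-\mathrm{prox}_\lambda(z',w')\|\le\|w-w'\|+\lambda\|z-z'\|.\tag{3}$$

Given a nonexpansive mapping $S$ and a contraction $g$ of $C$, the iteration of [7] is
$$\begin{cases}y^k=\mathrm{prox}_{\lambda_k}(x^k,x^k),\qquad t^k=\mathrm{prox}_{\lambda_k}(y^k,x^k),\\ x^{k+1}=\alpha_kg(x^k)+\beta_kx^k+\gamma_k\big(\mu S(x^k)+(1-\mu)t^k\big).\end{cases}\tag{4}$$

To describe general methods made from such subproblems, we adapt the usual span model of first-order optimization [15].

**Definition 2.1** A *run* from $x\in C$ is a finite list of vectors $v^1,\dots,v^n$ obtained as follows. Put $X_j=x+\mathrm{span}\{v^i:i<j\}$. At step $j$, choose $z^j\in X_j\cap C$, $w^j\in X_j$ and $\lambda_j>0$, and set
$$y^j=\mathrm{prox}_{\lambda_j}(z^j,w^j),\qquad v^j=(w^j-y^j)/\lambda_j.$$
An *extended run* may also contain *subgradient steps*, in which $\lambda_j=0$, $y^j=w^j\in C$, and $v^j$ is a subgradient of $f(z^j,\cdot)$ at $y^j$. A mapping $T:C\to C$ is an *(extended) span map* iff every $x$ has an (extended) run with $T(x)\in X_{n+1}$.

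The length, step sizes and coefficients may depend in any way on $x$ and $f$. Inertia, anchoring at the starting point, line searches and stopping rules are therefore covered. For a class $\mathcal F$ of problems, define
$$K_{\mathcal F}(\epsilon)=\sup_{f\in\mathcal F}\ \inf\{\mathrm{Lip}(T):T\text{ is an $\epsilon$-accurate span map for }f\}.$$
Define $K'_{\mathcal F}(\epsilon)\le K_{\mathcal F}(\epsilon)$ in the same way with extended span maps.

We need three lemmas. The first is an inexact form of the known residual estimate for Halpern's iteration [16–18], proved with a potential of the type used in [17].

**Lemma 2.1** *Let $J:\mathcal H\to\mathcal H$ be firmly nonexpansive with a fixed point. Let $R:C\to C$ be $\ell$-Lipschitz, $\ell\ge1$, with $\|R(u)-J(u)\|\le\delta\|u-J(u)\|$ on $C$. Put*
$$u^1=x\in C,\qquad u^{k+1}=\frac{x+kR(u^k)}{k+1}.$$
*Then $x\mapsto u^n$ is $\ell^{n-1}$-Lipschitz and, if $n\delta^2<1$,*
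$$\|u^n-J(u^n)\|\le\frac{2\,\mathrm{dist}(x,\mathrm{Fix}(J))}{n(1-n\delta^2)}.$$

*Proof* The Lipschitz bound follows by induction. Put $p^k=J(u^k)$, $q^k=k(u^k-p^k)$ and $E^k=k(p^k-R(u^k))$, so that $\|E^k\|\le\delta\|q^k\|$. The recursion gives
$$k(p^{k+1}-p^k)=x-p^{k+1}-q^{k+1}-E^k,\qquad (k+1)(p^{k+1}-p^k)=x-p^k-q^{k+1}-E^k.$$
Firm nonexpansiveness gives $\langle kq^{k+1}-(k+1)q^k,p^{k+1}-p^k\rangle\ge0$. Hence $V_k=\frac12\|q^k\|^2+\langle q^k,p^k-x\rangle$ satisfies
$$V_{k+1}-V_k\le-\tfrac12\|q^{k+1}-q^k\|^2-\langle q^{k+1}-q^k,E^k\rangle\le\tfrac12\delta^2\|q^k\|^2,$$
and $V_1\le0$. Let $D=\mathrm{dist}(x,\mathrm{Fix}(J))$. Since $\langle q^k,p^k-x^*\rangle\ge0$ for every fixed point $x^*$, we have $V_k\ge\frac12\|q^k\|^2-D\|q^k\|$. At an index attaining $B=\max_{k\le n}\|q^k\|$, these bounds give $\frac12B^2-DB\le\frac12n\delta^2B^2$, and the estimate follows. □

The second lemma rests on a variant of the interpolation formula of M. Riesz [19]. Write $\mathbb D$ for the closed unit disc and $\mathbb D_+=\{\zeta\in\mathbb D:\operatorname{Re}\zeta\ge0\}$.

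**Lemma 2.2** *For every $\tau\ge2$ there is a positive measure $\nu$ on $\mathbb D_+$, of mass $\tau/4+1$, such that every polynomial $p$ satisfies*
$$\tfrac12|p(0)|\le\int|\zeta p(\zeta)|\,d\nu+e^{-\pi\tau/4}\max_{\mathbb D}|p|.$$

*Proof* The tangent maps the strip $|\operatorname{Re}\xi|\le\pi/4$ into $\mathbb D$, and its right half into $\mathbb D_+$. Put $q(\xi)=p(\tan\xi)\tan\xi$ and integrate
$$\frac{q(\xi)}{\xi^2(1+e^{-\tau\xi})}$$
around the rectangle $|\operatorname{Re}\xi|\le\pi/4$, $|\operatorname{Im}\xi|\le2\pi m/\tau$, with $m\in\mathbb N$. On the horizontal sides $e^{-\tau\xi}>0$, so their contribution vanishes as $m\to\infty$.

The residue at $0$ is $p(0)/2$. The other poles are $\xi_j=i\pi(2j+1)/\tau$, $j\in\mathbb Z$, with residues $q(\xi_j)/(\tau\xi_j^2)$, and $\sum_j1/(\tau|\xi_j|^2)=\tau/4$.

On each vertical line, $\int|\xi|^{-2}|d\xi|=4$. Since $1-e^{-\pi\tau/4}\ge2/\pi$, the quantity $|1+e^{-\tau\xi}|$ is at least $2/\pi$ on the right line and at least $(2/\pi)e^{\pi\tau/4}$ on the left line.

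Take the atoms of mass $1/(\tau|\xi_j|^2)$ at $\xi_j$ together with the measure $\frac14|\xi|^{-2}|d\xi|$ on the right line, and let $\nu$ be their image under the tangent. The residue theorem gives the inequality. □

The third is a special case of the strict discrete-time Kalman–Yakubovich–Popov lemma. We write $\|v\|_P^2=v^{\mathrm T}Pv$.

**Lemma 2.3** [20] *Let $M$ be a real $N\times N$ matrix with $\|M\|<1$, $b\in\mathbb R^N$ and $c\in\mathbb R$. Suppose that $c+\operatorname{Re}\,b^{\mathrm T}(zI+M)^{-1}b>0$ whenever $|z|=1$. Then there is a symmetric positive definite $P$ such that*
$$\|\xi b-Mv\|_P^2-\|v\|_P^2<2\xi\,b^{\mathrm T}v+2c\xi^2,\quad\forall(\xi,v)\in(\mathbb R\times\mathbb R^N)\setminus\{0\}.\tag{5}$$

## 3 Stability Results

**Theorem 3.1**

(i) *$K_{\mathcal V}(\epsilon)=K'_{\mathcal S}(\epsilon)=1$ for every $\epsilon>0$.*

(ii) *$\displaystyle\lim_{\epsilon\to0}\epsilon\log K_{\mathcal S}(\epsilon)=\pi/2$.*

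(iii) *For $0<\epsilon\le1/5$,*
$$e^{-2\pi}\epsilon\,e^{\pi/(2\epsilon)}\le\min\{K_{\mathcal S}(\epsilon),K'_{\mathcal N}(\epsilon)\}\le K_{\mathcal N}(\epsilon)\le e^{2/\epsilon}.$$

(iv) *For every $\epsilon\in\,]0,1[$ there is a problem in $\mathcal M$, with $C=\mathcal H$ and $f(x,\cdot)$ differentiable, for which no $\epsilon$-accurate extended span map is Lipschitz continuous.*

Part (i) expresses the known stability of short gradient steps (compare [11]) and is included for contrast. All upper bounds come from schemes whose length and coefficients are independent of $f$ and $x$.

Steps 1–3 prove the lower bounds, and Steps 4–6 the upper bounds. The lower bounds use the fact that a proximal subproblem yields a new direction only when $y^j\ne z^j$. Off the diagonal, monotonicity of $f$ does not control the sign of the derivative of $G$ with respect to $x$.

We first define the hard problems. Let $\bar\nu$ be a probability measure on $\mathbb D_+$, and regard
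$$\mathcal H=L^2(\bar\nu;\mathbb C)\oplus\ell_2(\mathbb C)$$
as a real Hilbert space, with elements $x=(x_0,x_1,x_2,\dots)$. Let $Z$ be multiplication by $\zeta$ on the first summand; it is monotone and $\|Z\|\le1$. Let $\iota_k:\mathbb C\to\mathcal H$ be the inclusion of the $k$th coordinate, $k\ge1$. Depending on the class under consideration, let $\Gamma$ be
$$\Gamma_{\mathcal S}=(\mathbb Q[i]\cap\mathbb D)\times\{0\},\qquad\Gamma_{\mathcal N}=(\mathbb Q[i]\cap\mathbb D)\times\mathbb N,\qquad\text{or}\qquad\Gamma_{\mathcal M}=\mathbb Q[i]\times\mathbb N.$$
Let $(\zeta_k,\kappa_k)_{k\ge1}$ be a sequence in $\Gamma$ taking every value infinitely often.

Fix $\eta\in\,]0,1/3[$ and put $\eta_k=2^{-k}\eta$. Take a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le1$, equal to $0$ on $]-\infty,-2]$ and to $1$ on $[0,\infty[$. Set $\chi_k(d)=\chi(\eta_k\log(k\|d\|))$ and $\chi_k(0)=0$. This function is smooth, vanishes near $0$, equals $1$ for $\|d\|\ge1/k$, and satisfies
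$$\|d\|\,\|\nabla\chi_k(d)\|\le\eta_k.\tag{6}$$
Let $L_k\ge1$ bound its first and second derivatives, and put
$$\rho_k=\frac{\eta_k}{3L_k(1+|\zeta_k|+\kappa_k)}.$$
Let $Q_k$ be the projection of $\mathbb C$ onto $\rho_k\mathbb D$. It is the gradient of the convex, $\rho_k$-Lipschitz function $\phi_k(\xi)=\frac12|\xi|^2-\frac12|\xi-Q_k(\xi)|^2$. Writing $d=y-x$, define
$$A_k(x,d)=\chi_k(d)\langle\zeta_kQ_k(x_k),d_k\rangle,\qquad B_k(x,y)=\kappa_k(1-\chi_k(d))\big(\phi_k(y_k)-\phi_k(x_k)\big),$$
$$f(x,y)=\langle Zx_0,d_0\rangle+3\eta\langle x,d\rangle+\eta\|d\|^2+\sum_{k\ge1}\big(A_k(x,d)+B_k(x,y)\big).\tag{7}$$

**Step 1** *The bifunction $f/(1+10\eta)$ belongs to the class corresponding to $\Gamma$, and $0$ is a solution. Moreover, for some real $\sigma=\sigma(x,y)\ge0$,*
$$G(x,y)=3\eta x+\sigma d+\Big(Zx_0,\ \big(\chi_k(d)\zeta_kQ_k(x_k)+(1-\chi_k(d))\kappa_kQ_k(y_k)\big)_{k\ge1}\Big).\tag{8}$$

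*Proof of Step 1* We have
$$\begin{aligned}\nabla_dA_k&=\chi_k(d)\,\iota_k\big(\zeta_kQ_k(x_k)\big)+\langle\zeta_kQ_k(x_k),d_k\rangle\nabla\chi_k(d),\\ \nabla_yB_k&=\kappa_k(1-\chi_k(d))\,\iota_kQ_k(y_k)-\kappa_k\big(\phi_k(y_k)-\phi_k(x_k)\big)\nabla\chi_k(d).\end{aligned}$$
The derivatives of $\chi_k$ vanish for $\|d\|\ge1$. The choice of $\rho_k$ therefore gives three facts.

(a) $\nabla_dA_k$ is Lipschitz in $d$ with constant $3L_k|\zeta_k|\rho_k\le\eta_k$. Since $A_k$ vanishes near $d=0$, it follows that $|A_k|\le\eta_k\|d\|^2/2$.

(b) $\nabla_yB_k$ has norm at most $\eta_k$, and is Lipschitz in $x$, for fixed $y$, with constant $3L_k\kappa_k\rho_k\le\eta_k$. Its increment between $y'$ and $y$ is a nonnegative multiple of $\iota_k(Q_k(y_k)-Q_k(y'_k))$ plus a vector of norm at most $\eta_k\|y-y'\|$. Hence $\nabla_yB_k(x,\cdot)+\eta_kI$ is monotone.

(c) The two terms containing $\nabla\chi_k(d)$ add up to a real multiple of $d$, with coefficient at most $\eta_k$ in modulus.

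By (a) and (b), the series (7) and the series of its $y$-gradients converge uniformly on bounded sets. So $f$ is continuous and $G$ exists, and (c) gives (8) with $\sigma\in[\eta,3\eta]$. In particular, $G(0,0)=0$.

The term $\eta\|d\|^2$ contributes $2\eta d$ to $G$. By (a) and (b), $G(x,\cdot)$ is therefore monotone, so $f(x,\cdot)$ is convex. Since $B_k$ is antisymmetric,
$$f(x,y)+f(y,x)\le(-3\eta+2\eta+\eta)\|d\|^2=0.$$

Suppose that all $|\zeta_k|\le1$, and view $G-\sum\nabla_yB_k$ as a function of $(x,d)$. It is $3\eta$-Lipschitz in $d$ by (a). It is $(1+4\eta)$-Lipschitz in $x$: the coordinatewise part contributes $1$, the term $3\eta x$ contributes $3\eta$, and the terms with $\nabla\chi_k$ contribute $\eta$ by (6).

For $\Gamma_{\mathcal S}$ we have $B_k=0$, so the inequality defining $\mathcal S$ holds with factor $1+10\eta$. For $\Gamma_{\mathcal N}$, (b) shows that $G(\cdot,y)$ is $(1+8\eta)$-Lipschitz, and integration along a segment gives (1) with this factor.

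For $\Gamma_{\mathcal M}$, the bifunction $f-\sum A_k$ satisfies (1) with factor $1+6\eta$. By (a), the contribution of $\sum A_k$ to $f(x,z)-f(x,y)-f(y,z)$ is at most $\frac{3\eta}2(\|x-y\|^2+\|y-z\|^2)$. So $f$ is Lipschitz-type continuous with both constants $(1+9\eta)/2$. □

**Step 2** *Let $T$ be a $K$-Lipschitz, $\epsilon$-accurate span map for $f/(1+10\eta)$, possibly extended if $\Gamma\ne\Gamma_{\mathcal S}$. Then there is a polynomial $p$ with*
$$p(-3\eta)=1,\qquad\max_{\mathbb D}|p|\le K,\qquad\int|\zeta p(\zeta)|\,d\bar\nu\le(1+10\eta)(1+\eta)\epsilon.\tag{9}$$
*If $\Gamma=\Gamma_{\mathcal M}$, then $p$ is constant.*

*Proof of Step 2* Positive multiples of a bifunction have the same span maps, so we work with runs for $f$. Consider the point $x$ with $x_0\equiv1$ and $x_k=2^{-k}\rho_k$, and a run producing $T(x)$. Note that $\|x\|\le1+\eta$. Every step satisfies
$$v^j=G(z^j,y^j),\qquad y^j=w^j-\lambda_jv^j.$$

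If $\lambda_j>0$ and $y^j=z^j$, then $v^j=(w^j-z^j)/\lambda_j$ lies in the span of the earlier vectors. Delete all such steps. After this, $y^j=z^j$ can occur only in a subgradient step.

Write $z^j$, $w^j$ and $T(x)$ as $x$ plus real linear combinations of the available vectors $v^i$. Define polynomials $\hat z_j,\hat w_j,\hat T$ in two variables $(\zeta,\kappa)$ by replacing $x$ with $1$ and $v^i$ with $\hat v_i$. Here, recursively and with $\sigma_j=\sigma(z^j,y^j)$,
$$\hat v_j=\begin{cases}\dfrac{(\zeta+3\eta)\hat z_j+\sigma_j(\hat w_j-\hat z_j)}{1+\lambda_j\sigma_j}&\text{if }y^j\ne z^j,\\[2mm](\kappa+3\eta)\hat z_j&\text{if }y^j=z^j.\end{cases}$$
All $\hat v_j$ vanish at $(-3\eta,-3\eta)$. By (8) and induction, $v_0^j$ is the function $\hat v_j(\zeta,\zeta)$. Thus $T(x)_0$ is the polynomial $p(\zeta)=\hat T(\zeta,\zeta)$, and $p(-3\eta)=1$.

The component of $G(T(x),T(x))$ in $L^2(\bar\nu;\mathbb C)$ is $(\zeta+3\eta)p(\zeta)$, and $|\zeta+3\eta|\ge|\zeta|$ on $\mathbb D_+$. Accuracy and the Cauchy–Schwarz inequality give the last assertion in (9).

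Now fix $(\zeta,\kappa)\in\Gamma$. Choose $k$ with $(\zeta_k,\kappa_k)=(\zeta,\kappa)$ so large that $2^k\ge|\hat z_j(\zeta,\kappa)|$ for all $j$, and $1/k\le\|y^j-z^j\|$ whenever $y^j\ne z^j$. We claim that $v_k^j=\hat v_j(\zeta,\kappa)x_k$ for all $j$. If this holds before step $j$, then $|z_k^j|\le\rho_k$, so $Q_k(z_k^j)=z_k^j$. Also, $\chi_k(y^j-z^j)$ equals $1$ if $y^j\ne z^j$ and $0$ otherwise. Formula (8) then gives the claim at step $j$. Consequently,
$$T(x)_k=\hat T(\zeta,\kappa)x_k.$$

Let $x'$ be $x$ with its $k$th coordinate replaced by zero. In any run from $x'$, all $k$th coordinates remain zero. Indeed, if $z_k=w_k=0$, then
$$y_k=-\lambda v_k,\qquad v_k=\sigma y_k+(1-\chi_k(y-z))\kappa_kQ_k(y_k).$$
The second expression is a nonnegative multiple of $y_k$, so $y_k=v_k=0$. Hence $T(x')_k=0$. Since $\|x-x'\|=x_k$, we obtain
$$|\hat T(\zeta,\kappa)|\le K,\quad\forall(\zeta,\kappa)\in\Gamma.$$

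In the case $\Gamma_{\mathcal S}$ there are no subgradient steps, so $\hat T$ does not involve $\kappa$. In the other cases, $\hat T(\zeta,\cdot)$ is bounded on $\mathbb N$, hence constant, for infinitely many $\zeta$. Again $\hat T$ does not involve $\kappa$. Thus $\hat T(\zeta,\kappa)=p(\zeta)$, and $|p|\le K$ on $\mathbb D$ by density. For $\Gamma_{\mathcal M}$ this bound holds on $\mathbb C$, so $p$ is constant. □

**Step 3** *Assertion (iv) and the lower bound in (iii) hold.*

*Proof of Step 3* For (iv), use $\Gamma_{\mathcal M}$, let $\bar\nu$ be the unit mass at $1$, and choose $\eta$ with $(1+10\eta)(1+\eta)\epsilon<1$. A Lipschitz $T$ would give $p\equiv1$, contrary to (9).

For (iii), put $\tau=2/\epsilon-8\ge2$ and let $\bar\nu$ be the normalized measure of Lemma 2.2. Let $K$ be a number larger than $K_{\mathcal S}(\epsilon)$ or than $K'_{\mathcal N}(\epsilon)$. For every $\eta$, Steps 1 and 2 provide a polynomial satisfying (9). The Schwarz lemma gives $|p(0)-1|\le6K\eta$. By Lemma 2.2,
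$$\tfrac12(1-6K\eta)\le(\tau/4+1)(1+10\eta)(1+\eta)\epsilon+Ke^{-\pi\tau/4}.$$
Let $\eta\to0$. Since $(\tau/4+1)\epsilon=\frac12-\epsilon$, we get $K\ge\epsilon e^{\pi\tau/4}=e^{-2\pi}\epsilon e^{\pi/(2\epsilon)}$. □

**Step 4** *Assertion (i) and the upper bound in (iii) hold.*

*Proof of Step 4* Let $f\in\mathcal N$, $t>2/\epsilon$, $h=t/n$ and $R(u)=\mathrm{prox}_h(u,u)$. Since $J_h(u)=\mathrm{prox}_h(J_h(u),u)$, inequality (3) gives
$$\mathrm{Lip}(R)\le1+h,\qquad\|R(u)-J_h(u)\|\le h\|u-J_h(u)\|.$$
By (1) and (2), for all $y\in C$,
$$\begin{aligned}f(R(u),y)&\ge f(u,y)-f(u,R(u))-\|u-R(u)\|\,\|y-R(u)\|\\&\ge-(1+1/h)\|u-R(u)\|\,\|y-R(u)\|.\end{aligned}$$
Take $u^n$ from Lemma 2.1 and put $T(x)=R(u^n)$. This is a span map with $\mathrm{Lip}(T)\le(1+h)^n\le e^t$. If $th<1$, then
$$r_f(T(x))\le\frac{2(1+h)^2}{t(1-th)}\,\mathrm{dist}(x,\mathrm{Sol}(f,C)).$$
So $T$ is $\epsilon$-accurate for large $n$. Letting $t\to2/\epsilon$ gives $K_{\mathcal N}(\epsilon)\le e^{2/\epsilon}$.

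If $f\in\mathcal V$, then $R$ is $I-hF$ followed by a nonexpansive proximal mapping. Hence $\mathrm{Lip}(T)\le(1+h^2)^{n/2}$, which tends to $1$.

If $f\in\mathcal S$, then $F(x)=G(x,x)$ is monotone and 1-Lipschitz, and one subgradient step evaluates it. The scheme for the variational inequality with this $F$ is thus an $\epsilon$-accurate extended span map for $f$.

Finally, for $f=0$ on $\mathbb R$ the only extended span map is the identity. This proves (i). □

To lower the exponent from $2$ to $\pi/2$, we replace $F$ by an operator that behaves like $\arctan F$. Its monotonicity will follow as in the algebraic stability theory of Runge–Kutta methods [21]. To control its sensitivity at the same time, we diagonalize two quadratic forms simultaneously, as is done for balanced realizations [22].

**Step 5** *For every $c>\pi/4$, inequality (5) holds for some skew-symmetric $M$ with $\|M\|<1$, some unit vector $b$ with no zero entry, and some positive diagonal $P$.*

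*Proof of Step 5* Choose $s\in\,]0,1[$ with $\pi/(4s)<c$. For $|\zeta|=1$,
$$\operatorname{Re}\frac1s\int_0^s\frac{\zeta\,dr}{1+r^2\zeta^2}=\frac{\operatorname{Re}\arctan(s\zeta)}s\ge-\frac\pi{4s}.$$
The Riemann sums converge uniformly in $\zeta$. So, for large $m$ and $r_j=sj/m$,
$$\operatorname{Re}\frac1m\sum_{j=1}^m\frac\zeta{1+r_j^2\zeta^2}>-c,\qquad|\zeta|=1.$$
This average equals $b^{\mathrm T}(\zeta^{-1}I+M)^{-1}b$ for
$$M=\bigoplus_{j=1}^m\begin{pmatrix}0&r_j\\-r_j&0\end{pmatrix},\qquad b=m^{-1/2}(1,0,\dots,1,0)^{\mathrm T}.$$
Lemma 2.3 provides $P$. An orthogonal change of coordinates makes $P$ diagonal, and preserves skew-symmetry and the norms of $M$ and $b$. Since (5) is strict, we may then perturb $b$ to a unit vector with no zero entry. □

**Step 6** *We have $\limsup_{\epsilon\to0}\epsilon\log K_{\mathcal S}(\epsilon)\le\pi/2$.*

*Proof of Step 6* Fix $c>\pi/4$ and $\gamma>0$. Take $M,b,P$, of size $N$, from Step 5, and let $s=\|M\|$. Below, $0<h\le1/2$, and the constants in $O(\cdot)$ depend only on $M,b,P$. Let $f\in\mathcal S$ and $F(x)=G(x,x)$.

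*Approximating $F$ by one subproblem.* The vector $v=(z-\mathrm{prox}_h(z,z))/h$ satisfies $v=G(z,z-hv)$. Hence $z\mapsto v$ is $(1-h)^{-1}$-Lipschitz and $\|v-F(z)\|\le h\|v\|$. The mapping $\widetilde F(z)=(1-h)v$, which need not be monotone, therefore satisfies
$$\mathrm{Lip}(\widetilde F)\le1,\qquad\|\widetilde F(z)-F(z)\|\le4h\|F(z)\|.\tag{10}$$

*The transformed operator.* Matrices act on $\mathcal H^N$ in the natural way, and we write $bx=(b_1x,\dots,b_Nx)$. Define $\mathbf F(\mathbf z)_i=b_iF(z_i/b_i)$, and define $\widetilde{\mathbf F}$ likewise from $\widetilde F$. Both are 1-Lipschitz in each coordinate, $\mathbf F$ is monotone, and $\mathbf F(bx)=bF(x)$. By the contraction principle, the system
$$\mathbf z=bx-M\mathbf v,\qquad\mathbf v=\mathbf F(\mathbf z)\tag{11}$$
has a unique solution. Put $\Psi(x)=b^{\mathrm T}\mathbf v$.

Let $\Delta$ denote differences between two inputs. Then $\|\Delta\mathbf v\|\le\|\Delta x\|/(1-s)$, and skew-symmetry gives
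$$\langle\Delta\Psi,\Delta x\rangle=\langle\Delta\mathbf v,\Delta\mathbf z+M\Delta\mathbf v\rangle\ge0.$$
Thus $\Psi$ is monotone and $(1-s)^{-1}$-Lipschitz. Moreover, $\|\mathbf v-bF(x)\|\le s\|\mathbf v\|$, so $\mathbf v=0$ iff $F(x)=0$. As $b\Psi(x)$ is the orthogonal projection of $\mathbf v$ onto $b\mathcal H$, the same inequality gives
$$\sqrt{1-s^2}\,\|\mathbf v\|\le\|\Psi(x)\|\le\|\mathbf v\|.\tag{12}$$
The zero set of $\Psi$ is therefore $\mathrm{Sol}(f,\mathcal H)$.

*A finite approximation of $\Psi$.* Put $n_0=\lceil1/h\rceil$, $\mathbf v^{-1}=0$, and
$$\mathbf z^k=bx-M\mathbf v^{k-1},\qquad\mathbf v^k=\widetilde{\mathbf F}(\mathbf z^k),\qquad\widetilde\Psi(x)=\frac1{n_0}\sum_{k=0}^{n_0-1}b^{\mathrm T}\mathbf v^k.$$
Each evaluation point $z_i^k/b_i$ is $x$ plus a linear combination of earlier values of $\widetilde F$, as Definition 2.1 requires. By (10),
$$\|\mathbf v^k-\mathbf v\|\le s\|\mathbf v^{k-1}-\mathbf v\|+4h\|\mathbf v\|.$$
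Averaging and using (12), we get
$$\|\widetilde\Psi(x)-\Psi(x)\|\le\frac{5h}{1-s}\|\mathbf v\|=O(h)\|\Psi(x)\|.\tag{13}$$
Induction also gives $\mathrm{Lip}(\widetilde\Psi)\le(1-s)^{-1}$.

Because $P$ is diagonal, $\|\Delta\mathbf v^k\|_P\le\|\Delta\mathbf z^k\|_P$. Applying (5) along an orthonormal basis of $\mathcal H$ and summing gives
$$\|\Delta\mathbf z^{k+1}\|_P^2-\|\Delta\mathbf z^k\|_P^2\le2\langle\Delta x,b^{\mathrm T}\Delta\mathbf v^k\rangle+2c\|\Delta x\|^2.$$
The left side telescopes, and $\Delta\mathbf z^0=b\Delta x$. Hence
$$\langle\Delta\widetilde\Psi,\Delta x\rangle\ge-\big(c+\tfrac h2\|b\|_P^2\big)\|\Delta x\|^2.$$
It follows that the span map $R=I-h\widetilde\Psi$ has $\mathrm{Lip}(R)\le1+ch+O(h^2)$.

*Anchoring.* Let $J=(I+h\Psi)^{-1}$, which is firmly nonexpansive. We have $u-J(u)=h\Psi(J(u))$. The Lipschitz continuity of $\Psi$ and (13) give
$$h\|\Psi(u)\|\le(1+O(h))\|u-J(u)\|,\qquad\|R(u)-J(u)\|\le O(h)\|u-J(u)\|.$$
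Set $t=2(1+\gamma)^3/\epsilon$ and $h=t/n$. For all large $n$, Lemma 2.1 yields a span map $U(x)=u^n$ with
$$\|\Psi(U(x))\|\le\frac{\epsilon\,\mathrm{dist}(x,\mathrm{Sol}(f,\mathcal H))}{(1+\gamma)^2},\qquad\mathrm{Lip}(U)\le e^{ct+O(th)}.\tag{14}$$

*Returning from $\Psi$ to $F$.* Put $\Lambda=1/(\gamma\sqrt{1-s^2})$. Given $x$, let $w^*=(I+\Lambda F)^{-1}(x)$ and $a=F(w^*)$. With $\mathbf z,\mathbf v$ as in (11), monotonicity of $\mathbf F$ gives
$$0\le\langle\mathbf v-ba,\mathbf z-bw^*\rangle=\Lambda\langle\Psi(x),a\rangle-\Lambda\|a\|^2+\langle ba,M\mathbf v\rangle.$$
Together with (12), this shows that $\|a\|\le(1+\gamma)\|\Psi(x)\|$.

To approximate $w^*$, put $\theta=1/(1+\Lambda^2)$ and
$$w^0=x,\qquad w^{k+1}=(1-\theta)w^k+\theta x-\theta\Lambda\widetilde F(w^k).$$
With $F$ in place of $\widetilde F$, this step fixes $w^*$ and contracts with factor $q=\Lambda/\sqrt{1+\Lambda^2}$. Since $\theta\Lambda\le1/2$, (10) gives
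$$\|w^{k+1}-w^*\|\le(q+2h)\|w^k-w^*\|+2h\|a\|,\qquad\|w^0-w^*\|=\Lambda\|a\|.$$
Fix $m$ with $\Lambda q^m<\gamma$; it does not depend on $\epsilon$. For small $h$ we then have $\|w^m-w^*\|\le\gamma\|a\|$. So the span map $W(x)=w^m$ satisfies
$$\|F(W(x))\|\le(1+\gamma)^2\|\Psi(x)\|,\qquad\mathrm{Lip}(W)\le2^m.$$

By (14), $W\circ U$ is an $\epsilon$-accurate span map for all large $n$. Letting $n\to\infty$, we obtain
$$K_{\mathcal S}(\epsilon)\le2^m\exp\big(2c(1+\gamma)^3/\epsilon\big).$$
Thus the upper limit is at most $2c(1+\gamma)^3$. Finally, let $c\to\pi/4$ and $\gamma\to0$. □

Steps 3 and 6 give (ii), and Theorem 3.1 is proved.

## 4 Application to the Viscosity Extragradient Iteration

For the iteration (4), two real coordinates of (7) suffice to find the exact worst case.

**Theorem 4.1** *Fix $n\ge1$, $\delta,\mu\in\,]0,1[$, $\lambda_k\in\,]0,1[$, and positive $\alpha_k,\beta_k,\gamma_k$ with sum one. Over all $f\in\mathcal N$, nonexpansive $S$ and $\delta$-contractions $g$, the supremum of the Lipschitz constant of $x^0\mapsto t^0$ is $1+\lambda_0+\lambda_0^2$. The supremum for $x^0\mapsto x^n$ is*
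$$\prod_{k=0}^{n-1}\Big(1-(1-\delta)\alpha_k+(1-\mu)\gamma_k(\lambda_k+\lambda_k^2)\Big).\tag{15}$$
*Both values are approached with $\mathcal H=\mathbb R^2$, $f\in\mathcal S$, $S=I$ and $g=\delta I$.*

*Proof* By (3), $\|\Delta y^k\|\le(1+\lambda_k)\|\Delta x^k\|$ and $\|\Delta t^k\|\le(1+\lambda_k+\lambda_k^2)\|\Delta x^k\|$. The triangle inequality in (4) gives the upper bounds.

For the converse, take (7) with $\Gamma_{\mathcal S}$ and with $\bar\nu$ the unit mass at $1$. Choose an index $l$ with $\zeta_l=-1$, and restrict $f/(1+10\eta)$ to the plane on which $x_0,x_l$ are real and the other coordinates vanish. The restriction belongs to $\mathcal S$. Where $\|d\|>1/l$ and $|x_l|<\rho_l$, it equals
$$f_\eta(x,y)=\frac{x_0d_0-x_ld_l+3\eta\langle x,d\rangle+\eta\|d\|^2}{1+10\eta}.$$

For $f_\eta$, with $S=I$ and $g=\delta I$, the iteration is linear and diagonal. It is continuous in $\eta$ and independent of the choice of $l$. At $\eta=0$ it satisfies
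$$y^k=(1-\lambda_k\zeta)x^k,\qquad t^k=(1-\lambda_k\zeta+\lambda_k^2)x^k,$$
with $\zeta=1$ in the first coordinate and $\zeta=-1$ in the second.

Starting from $(1,0)$, the first coordinate of $x^k$ stays positive. Hence $y^k\ne x^k$ and $t^k\ne y^k$ for $k<n$, and this remains true for small $\eta>0$. Fix such an $\eta$, and take $l$ so large that these $2n$ distances exceed $1/l$.

For starting points near $(1,0)$, the iterates for $f_\eta$ now satisfy the optimality conditions of the restricted problem, so the two iterations coincide. As $\eta\to0$, the multipliers of the second coordinate tend to $1+\lambda_0+\lambda_0^2$ and to (15). □

**Remark 4.1** Step 2 of the proof of [7, Theorem 3.1] asserts, for constant step size, that $\|t^{k+1}-t^k\|\le\|x^{k+1}-x^k\|$. Its derivation drops the nonpositive terms containing the Lipschitz-type constants, and does not use that the two points are successive iterates. It would therefore make $x^k\mapsto t^k$ nonexpansive, which already fails for equations [8]. Theorem 4.1 shows that for bifunctions monotonicity gives no improvement over (3). Under the parameter conditions of [7], the product (15) grows exponentially in $n$. This concerns the estimate only and does not contradict the convergence statement of [7].

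## 5 Conclusion

Replacing the resolvent of a monotone Ky Fan inequality by strongly convex proximal subproblems has a cost in stability that no span method can avoid, however many subproblems it solves. On the smooth class $\mathcal S$ the optimal Lipschitz constant is $\exp((\pi/2+o(1))/\epsilon)$. Gradient steps on the diagonal remove this cost on $\mathcal S$, but not on the four-point class $\mathcal N$.

The lower bounds of Theorem 3.1 concern span maps, infinite-dimensional spaces and arbitrarily small perturbations. They are compatible with guarantees for perturbations of a prescribed size, such as those in [11]. The exact constant in the exponent for $\mathcal N$, which we have placed between $\pi/2$ and $2$, remains open.
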